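\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A dimension-free chain rule for kernel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Gaussian average of a kernel machine, composed with an arbitrary class of
Hilbert space valued feature maps, is bounded in terms of two real valued
classes: the linear functionals of the features and their squared norms. The
bound contains neither the intermediate dimension nor logarithmic factors,
and it is optimal up to a universal constant for every radial kernel. It
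implies a product rule for vector valued classes and gives bounds for
multi-layer kernel machines of infinite width.
\end{abstract}

\section{Introduction}

Let $\gamma=(\gamma_1,\dots,\gamma_n)$ have independent standard normal
components. The Gaussian average of a set $Y\subset\R^n$ is
\[
G(Y)=\E\sup_{y\in Y}\ip{\gamma}{y}.
\]
For a class $\cU$ of functions on a set $\cX$ and a sample $\bx\in\cX^n$ write
$\cU(\bx)=\{(u(x_1),\dots,u(x_n)):u\in\cU\}$. If the functions have values in
$[0,1]$ and the sample is iid, then with probability at least $1-\delta$ no
expectation of a member of $\cU$ exceeds its empirical mean by more than
$\sqrt{2\pi}\,G(\cU(\bx))/n+\sqrt{9\ln(2/\delta)/(2n)}$ (see \cite{BM},
\cite{Maurer14}). An estimate $G(\cU(\bx))\le w\sqrt n$ therefore means an
estimation error of order $w/\sqrt n$.

Hypotheses are often compositions $f\circ h$, where a feature map
$h:\cX\to\R^m$ is chosen from a class $\cH$ and $f$ from a class $\cF$.
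Maurer's chain rule \cite{Maurer14} separates the two choices. When the
members of $\cF$ are $L$-Lipschitz, the choice of $h$ costs a constant times
\begin{equation}
L\;\E\sup_{h\in\cH}\sum_{i=1}^n\sum_{k=1}^m\gamma_{ik}h_k(x_i).
\label{strong}
\end{equation}
This expression has one normal variable for every coordinate of every feature
vector. For the double layer kernel machine studied in \cite{Maurer14} it
grows like $\sqrt m$, and it is pointed out there that the result is thereby
confined to representations of low dimension. The later chain rules
\cite{TJJ}, \cite{CR} and the vector contraction inequality \cite{Maurer16}
use the same type of average. The inequality in \cite{FR} uses scalar
averages, but with a factor $\sqrt m$.

One would like to replace (\ref{strong}) by
\begin{equation}
L\;\E\sup_{h\in\cH}\Big\Vert\sum_{i=1}^n\gamma_ih(x_i)\Big\Vert ,
\label{weak}
\end{equation}
which is what a \emph{linear} top layer costs. This quantity is also
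meaningful in infinite dimensions. The replacement is formulated as a
conjecture in \cite{Maurer16}, for Rademacher variables, and refuted there:
it fails for the single function $f(y)=\Vert y\Vert$ when $\cH$ is the set of
linear contractions of $\ell_2$.

How much more than a linear top layer can a kernel machine cost? We answer
this question for all radial kernels. It turns out that for a twice
differentiable feature map the norm is the only obstruction.

\begin{definition}
Let $\cH$ be a class of maps from $\cX$ to a real Hilbert space $H$, and let
$\cU$ be a class of real functions on $\cX$. We set
$D(\cH)=\sup_{h,x}\Vert h(x)\Vert$ and
\[
W(\cH)=\sup_{n,\bx,\alpha}\E\sup_{h\in\cH}
\Big\Vert\sum_{i}\gamma_i\alpha_ih(x_i)\Big\Vert ,\quad
R(\cU)=\sup_{n,\bx,\alpha}\E\sup_{u\in\cU}\sum_{i}\gamma_i\alpha_iu(x_i),
\]
where $\bx\in\cX^n$ and $\alpha\in\R^n$, $\Vert\alpha\Vert\le1$. We also set
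\[
N(\cH)=R\big(\{x\mapsto\Vert h(x)\Vert^2:h\in\cH\}\big).
\]
\end{definition}

Several occurrences of a point can be merged into one, whose weight is the
Euclidean norm of their weights. In these suprema we may therefore take the
points to be distinct. Alternatively, by approximation, we may take all
weights equal to $n^{-1/2}$. So $W(\cH)$ is the least $w$ for which the class
of linear readouts $\{\ip{u}{h}:\Vert u\Vert\le1,h\in\cH\}$ has Gaussian
average at most $w\sqrt n$ on all samples.

By a radial kernel on $H$ we mean a function
\[
k(y,y')=\int_{[0,\infty)}e^{-t\Vert y-y'\Vert^2/2}\,d\mu(t),
\]
where $\mu$ is a finite positive measure. By Schoenberg's theorem
\cite{Schoenberg} these are precisely the continuous functions of the
distance which are positive definite in every dimension. Let $\psi$ be the
feature map and $\cF$ the unit ball of the reproducing kernel Hilbert space,
so that $W(\cF\circ\cH)=W(\psi\circ\cH)$. Put
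$L_j=(\int t^jd\mu)^{1/2}$. Then $L_0$ is the norm of $\psi(y)$, $L_1$ is the
Lipschitz constant of $\psi$, and $L_2$ measures its second derivative.
Throughout, $C$ denotes a universal constant whose value may change.

\begin{theorem}\label{main}
For every radial kernel and every class $\cH$ with finite $W(\cH)$ and
$N(\cH)$
\begin{equation}
W(\cF\circ\cH)\le C\Big(L_0+L_1W(\cH)+L_2\big(D(\cH)W(\cH)+N(\cH)\big)\Big).
\label{rule}
\end{equation}
More precisely, let
$\Lambda(t)=1+\sqrt t\,W(\cH)+t\big(D(\cH)W(\cH)+N(\cH)\big)$. Then for every
$\bx\in\cX^n$
\begin{equation}
G\big((\cF\circ\cH)(\bx)\big)\le
C\sqrt n\left(\int\min\{\Lambda(t)^2,n\}\,d\mu(t)\right)^{1/2}.
\label{rule n}
\end{equation}
\end{theorem}

The bound cannot be improved for any kernel.

\begin{theorem}\label{lower}
Let a radial kernel, an integer $n$ and numbers $D>0$ and
$3D\le w\le D\sqrt n$ be given. There are a class $\cH$, with
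$\Vert h(x)\Vert=D$ for all $h$ and $x$ and with $W(\cH)\le w$, and a sample
$\bx$ of size $n$, such that
\[
G\big((\cF\circ\cH)(\bx)\big)\ge\frac{\sqrt n}{C}
\left(\int\min\{(1+\sqrt t\,w+tDw)^2,n\}\,d\mu(t)\right)^{1/2}.
\]
\end{theorem}

Some remarks are in order.

1. No structure is required of $\cH$, and $H$ may be infinite dimensional. For
features normalized to the unit sphere we have $N(\cH)=0$, and (\ref{rule})
says that a kernel readout costs at most a constant, depending on the kernel,
times a linear readout. Every distribution-free bound on the Gaussian average
of the latter transfers to the former.

2. The chain rule of \cite{Maurer14} needs one derivative of $\psi$. The two
theorems show that freedom from the dimension, at the rate $n^{-1/2}$, needs
exactly two. They also give the rate for rougher kernels. For the Mat\'ern
kernel of smoothness $\nu<2$ the worst case of $G/n$ has order $n^{-\nu/4}$.

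3. The term $N(\cH)$ is necessary. For a Gaussian kernel whose width is at
least $D(\cH)$, the two sides of (\ref{rule}) are equivalent for \emph{every}
class $\cH$ (Section \ref{sec optimal}).

4. Theorem \ref{main} implies the product rule
\[
W(\cH\otimes\cH')\le C\big(D(\cH')W(\cH)+D(\cH)W(\cH')\big).
\]
It also implies that, for dot product kernels with decreasing coefficients,
the passage from (\ref{strong}) to (\ref{weak}) is valid on worst-case
samples, with no term for the norms. Iteration bounds the complexity of deep
machines built from these kernels, with bounded features and of any width, by
Lipschitz constants alone.

5. The earlier dimension-free bounds of which we are aware use the form of
the bottom layer. A linear layer can be absorbed into a power series
\cite{ZLJ}, \cite{VSS}. The bound is then a value of that series, which may be
infinite, and the series is composed with itself under iteration. If the layer
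ends in a Hilbert-Schmidt operator one can use Fourier features and scalar
contraction (compare \cite{Ladders}). For coordinatewise Lipschitz activations
and Frobenius-bounded weights, \cite{Shamir} gives a width-free bound of order
$n^{-1/4}$, up to logarithms. The square of $W(\cH)$ is a Gaussian form of the
chaos complexity of the family of kernels $\ip{h(x)}{h(x')}$, which is
estimated in \cite{YC} through entropy and pseudo-dimension.

6. Theorem \ref{main} does not replace the result of \cite{Maurer14}, which
applies to general Lipschitz classes and to each individual sample. Our proof
uses the supremum over the weights $\alpha$, and we do not know if a version
for a fixed sample holds. As in \cite{Maurer14}, the constants come from the
majorizing measure theorem and are large.

Section \ref{sec proof} proves Theorem \ref{main}. Section \ref{sec appl}
contains the proof of Theorem \ref{lower} and the applications. The chaining
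argument on which Section \ref{sec proof} relies is given in Section
\ref{sec chaining}.

\section{Proving the chain rule}\label{sec proof}

A Gaussian kernel is the covariance of random cosines \cite{RR}, whose
frequencies have a norm of order $\sqrt m$ in dimension $m$. We will reveal
the frequency along an increasing sequence of subspaces. This produces a
bounded martingale whose $k$-th term has a complexity of order $2^{k/2}$,
whatever the dimension. The next theorem allows us to multiply by such a
martingale.

Products of vectors in $\R^n$ are taken coordinatewise. We write $\E'$ for the
expectation on an auxiliary probability space, on which $\gamma$ is treated as
a constant.

\begin{theorem}\label{chaining}
Let $V\subset\R^n$ be nonempty and bounded with $[-1,1]V\subseteq V$, and let
$M\ge1$ and $B\ge0$. Let $\Theta_1,\Theta_2,\dots$ be nonempty subsets of
$[-1,1]^n$ such that
\[
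G(z\Theta_j)\le jM\Vert z\Vert\quad\text{for all }z\in\R^n\text{ and }j\ge1.
\]
Let $Z$ be the set of all vectors $\E'\sum_{k=0}^S\theta_ka_k$, where $S$ is
finite and, on some filtered probability space,

(a) $(\theta_k)$ is a martingale and $\theta_k\in\Theta_{j_k}$, for random
integers $j_k$ such that $\eta=\max_k2^{-k/2}j_k$ satisfies $\E'\eta^4\le5^4$;

(b) $(a_k)$ is adapted and $\sum_ka_k\in\rho V$, for a random variable
$\rho\ge0$ with $\E'\rho^2\le1$;

(c) $\sum_k2^{k/2}(\E'\Vert a_k\Vert^2)^{1/2}\le B$.

\noindent Then $G(Z)\le C\,(G(V)+MB)$.
\end{theorem}

This can be regarded as a martingale version of the chain rule in
\cite{Maurer14} for classes of multiplication operators. It is proved in
Section \ref{sec chaining}.

We use two standard facts about an $L$-Lipschitz function $F$ on $\R^n$
\cite{BLM}. The variance of $F(\gamma)$ is at most $L^2$, and for $u>0$
\begin{equation}
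\Pr\{F(\gamma)>\E F(\gamma)+u\}\le e^{-u^2/(2L^2)}.\label{conc}
\end{equation}

\begin{lemma}\label{simple}
(i) Let $\cU_1,\dots,\cU_q$ be real classes. Let $\varphi$ be defined on a
product of intervals containing their ranges, and $\lambda_l$-Lipschitz in its
$l$-th variable. Then
$R(\{\varphi(u_1,\dots,u_q):u_l\in\cU_l\})\le\sqrt q\sum_l\lambda_lR(\cU_l)$.

(ii) A real class satisfies $W(\cU)\le2R(\cU)+D(\cU)$.

(iii) If $V\subset\R^n$ is bounded and symmetric, then
$\sup_{v\in V}\Vert v\Vert\le\sqrt{\pi/2}\,G(V)$ and
$\E\sup_{v\in V}\ip{\gamma}{v}^2\le3G(V)^2$. Likewise
$D(\cH)\le\sqrt{\pi/2}\,W(\cH)$.

(iv) Let $\cU$ consist of the functions $\Vert Ph(\cdot)\Vert^2$, where
$h\in\cH$ and $P$ is an orthogonal projection of rank at most $r$. Then
$R(\cU)\le\sqrt{2\pi r}\,D(\cH)W(\cH)$.
\end{lemma}

\begin{proof}
For (i) use the Sudakov-Fernique inequality \cite{BLM} to compare with the
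process $\sqrt q\sum_{i,l}\lambda_l\gamma_{il}\alpha_iu_l(x_i)$. For (ii)
subtract a fixed member of $\cU$. The first and last statements of (iii)
follow from $\E|\gamma_1|=\sqrt{2/\pi}$, and the second follows from the first
and the variance bound.

For (iv) let $\omega$ be standard normal in the range of $P$. Then
$\Vert Py\Vert=\sqrt{\pi/2}\,\E'|\ip{\omega}{y}|$ and
$\E'\Vert\omega\Vert\le\sqrt r$, so
\[
\sum_i\gamma_i\alpha_i\Vert Ph(x_i)\Vert\le\sqrt{\pi r/2}
\sup_{\Vert u\Vert\le1,\,h'\in\cH}\sum_i\gamma_i\alpha_i|\ip{u}{h'(x_i)}|.
\]
By (i) the last supremum has expectation at most $W(\cH)$. Now apply (i) to
the square, which is $2D(\cH)$-Lipschitz on $[0,D(\cH)]$. $\blacksquare$
\end{proof}

For the rest of this section we fix $\bx\in\cX^n$ and $\Vert\alpha\Vert\le1$,
and abbreviate $D=D(\cH)$, $W=W(\cH)$, $N=N(\cH)$. For matrices, $\preceq$ is
the positive semidefinite order, $\Vert\cdot\Vert$ is the operator norm and
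$\odot$ is the entrywise product. By Schur's theorem $\odot$ preserves
positive semidefiniteness.

Given $h\in\cH$ let $y_i=h(x_i)$. We consider orthogonal projections $P$ onto
subspaces of the span of the $y_i$, and write $I$ for the projection onto the
span itself. Define $n\times n$ matrices, depending on $h$, by
\begin{align*}
K_t^P(i,j)&=\exp\Big(t\ip{Py_i}{Py_j}-\tfrac t2\Vert y_i\Vert^2
-\tfrac t2\Vert y_j\Vert^2\Big),\\
A_t^P(i,j)&=\alpha_i\alpha_j\big(K_t^P(i,j)-K_t^0(i,j)\big)/t
\qquad\text{for }t>0,
\end{align*}
and let $A_0^P(i,j)=\alpha_i\alpha_j\ip{Py_i}{Py_j}$ be the limit as $t\to0$.
Then $K_t^I$ is the Gaussian kernel matrix and $K_t^0$ has rank one. Let
$V_t$ be the union over $h\in\cH$ of the ellipsoids
$\{(A_t^I)^{1/2}u:\Vert u\Vert\le1\}$, and set
\[
g(t)=G(V_t)=\E\sup_{h\in\cH}\ip{\gamma}{A_t^I\gamma}^{1/2}.
\]
We know that $g(0)\le W$ and have to estimate $g(t)$.

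\begin{lemma}\label{schur}
Let $P\preceq Q$ be projections and $t>0$. Then
$0\preceq K_t^P\preceq K_t^Q$. If $\tau=0$, or $\tau=t/J$ for an integer
$J\ge2$, then
\[
A_t^Q-A_t^P\preceq(A_\tau^Q-A_\tau^P)\odot K_{t-\tau}^Q.
\]
\end{lemma}

\begin{proof}
Expanding the exponential shows that $K_t^P\succeq0$. The difference
$K_t^Q-K_t^P$ is the entrywise product of $K_t^P$ and the matrix with entries
$\exp(t\ip{(Q-P)y_i}{(Q-P)y_j})-1$, so it is also positive semidefinite.

For $\tau=t/J$ put $X=K_\tau^Q$ and $Y=K_\tau^P$. Then
\[
K_t^Q-K_t^P=(X-Y)\odot\sum_{l=0}^{J-1}X^{\odot l}\odot Y^{\odot(J-1-l)}
\preceq J\,(X-Y)\odot K_{t-\tau}^Q.
\]
Multiply the entries by $\alpha_i\alpha_j/t$. The case $\tau=0$ follows by
letting $J\to\infty$. $\blacksquare$
\end{proof}

The subspaces are selected by an energy increment argument, in the spirit of
\cite{FK}. It is important that for $\tau>0$ the resulting bound does not
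depend on $D$.

\begin{lemma}\label{greedy}
Let $B_0=\sqrt2D$ and $B_\tau=\sqrt{12/\tau}$ for $\tau>0$. For every
$h\in\cH$ and $\tau\ge0$ there are projections
$0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_S=I$, with $Q_k$ of rank at most
$2^{k+1}$, such that
\[
\sum_{k=0}^S2^k\big\Vert A_\tau^{Q_k}-A_\tau^{Q_{k-1}}\big\Vert\le B_\tau^2.
\]
\end{lemma}

\begin{proof}
We will find increasing projections $P_r$ of rank at most $r$, eventually
equal to $I$, such that the numbers
$\lambda_r=\Vert A_\tau^I-A_\tau^{P_r}\Vert$ satisfy
$\sum_{r\ge0}\lambda_r\le B_\tau^2/2$. This suffices: the $\lambda_r$ are
nonincreasing, so with $Q_k=P_{2^{k+1}-1}$ the sum in the lemma is at most
$\sum_k2^k\lambda_{2^k-1}\le2\sum_r\lambda_r$.

For $\tau=0$ let $P_r$ project onto the $r$ leading eigenvectors of
$\sum_i\alpha_i^2y_i\otimes y_i$. The $\lambda_r$ are then the eigenvalues of
this operator, whose trace is at most $D^2$.

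For $\tau>0$ we replace $y_i$ by $\sqrt\tau y_i$ and may assume $\tau=1$. For
a projection $P$ let $z_i=y_i-Py_i$ and
\[
\Phi(P)=\sum_i\alpha_i^2e^{-\Vert z_i\Vert^2/2}\in[0,1].
\]
If $P\ne I$, the largest increase of $\Phi$ obtainable by adding one dimension
to the range of $P$ is
\[
\delta=\max_u\sum_i\alpha_i^2e^{-\Vert z_i\Vert^2/2}
\big(e^{\ip{u}{z_i}^2/2}-1\big),
\]
where $u$ runs over the unit vectors in the range of $I-P$. We claim that
\begin{equation}
\Vert A_1^I-A_1^P\Vert\le6\delta.\label{increment}
\end{equation}
Starting from $P_0=0$ and always adding a maximizing direction then gives
$\sum_r\lambda_r\le6$, as required.

The matrix $A_1^I-A_1^P$ is the entrywise product of the matrices
\[
e^{-\Vert Py_i-Py_j\Vert^2/2}\qquad\text{and}\qquad
X(i,j)=\alpha_i\alpha_je^{-\Vert z_i\Vert^2/2-\Vert z_j\Vert^2/2}
\big(e^{\ip{z_i}{z_j}}-1\big).
\]
Both are positive semidefinite and the first has unit diagonal, so the product
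has norm at most $\Vert X\Vert$. Write $X=X_1+X_2$, where $X_1$ comes from the
linear term $\ip{z_i}{z_j}$ of the last bracket. Then
\[
\Vert X_1\Vert=\max_u\sum_i\alpha_i^2e^{-\Vert z_i\Vert^2}\ip{u}{z_i}^2
\le2\delta.
\]

The remainder has the form $X_2(i,j)=\alpha_i\alpha_jq_{ij}$ with
$q_{ij}=q_{ji}\ge0$. From
$2|v_iv_j\alpha_i\alpha_j|\le v_j^2\alpha_i^2+v_i^2\alpha_j^2$ we get
$\Vert X_2\Vert\le\max_j\sum_i\alpha_i^2q_{ij}$. Now for $\beta,s\ge0$
\begin{equation}
e^{-\beta^2/2}\big(e^{\beta s}-1-\beta s\big)\le4\big(e^{s^2/2}-1\big).
\label{calculus}
\end{equation}
Indeed, for $s\le1$ the left side is at most
$s^2e^{\beta-\beta^2/2}\le\sqrt e\,s^2$. For $s\ge1$ it is at most
$e^{s^2/2}$, and $1-e^{-1/2}>1/4$.

Fix $j$ and write $z_j=\beta u$, with $u$ a unit vector in the range of $I-P$.
Since $e^x-1-x\le e^{|x|}-1-|x|$, we can apply (\ref{calculus}) with
$s=|\ip{u}{z_i}|$ to obtain $\sum_i\alpha_i^2q_{ij}\le4\delta$. This proves
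(\ref{increment}). $\blacksquare$
\end{proof}

Theorem \ref{chaining} now lets us compare a Gaussian kernel with the linear
kernel, and also with a wider Gaussian kernel.

\begin{lemma}\label{step}
There is a universal constant $c\ge1$ such that for all $t>0$ and all integers
$J\ge2$
\begin{align}
g(t)&\le c\,\big(W+D\Lambda(t)\big),\label{base}\\
g(t)&\le c\,\big(g(t/J)+\sqrt{J/t}\;\Lambda(t)\big).\label{recursion}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau=0$ or $\tau=t/J$, and $s=t-\tau$. It suffices to prove
$g(t)\le C(g(\tau)+B_\tau\Lambda(t))$.

Let $\Theta_j$ be the set of all vectors with coordinates
\[
\cos\big(\phi+\sqrt s\ip{u}{h(x_i)}\big)
\exp\Big(-\tfrac s2\Vert h(x_i)\Vert^2+\tfrac s2\Vert Ph(x_i)\Vert^2\Big),
\]
where $h\in\cH$, $\phi\in[0,2\pi]$, $\Vert u\Vert\le j$, and $P$ is any
orthogonal projection in $H$ of rank at most $j^2$. The function
$\cos(u_1+u_2)\exp(-(u_3-u_4)_+)$ is $1$-Lipschitz in each variable. So by
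Lemma \ref{simple} (i) and (iv), for $\Vert z\Vert=1$,
\[
G(z\Theta_j)\le2\Big(\sqrt{2\pi}+j\sqrt sW+\tfrac s2N
+\tfrac s2\sqrt{2\pi}\,jDW\Big)\le6j\Lambda(t).
\]
Let $Z$ be the set defined in Theorem \ref{chaining} for these $\Theta_j$,
with $M=6\Lambda(t)$, $V=V_\tau$ and $B=B_\tau$. We will show that for every
$h\in\cH$ and every fixed vector $\gamma\in\R^n$
\begin{equation}
\ip{\gamma}{A_t^I\gamma}^{1/2}\le\sqrt2\,\sup_{z\in Z}\ip{\gamma}{z}.
\label{support}
\end{equation}
As $Z$ depends on neither $h$ nor $\gamma$, this gives $g(t)\le\sqrt2G(Z)$,
and Theorem \ref{chaining} completes the proof.

Take the projections $Q_k$ of Lemma \ref{greedy}. Let $\omega$ be standard
normal in the span of the $y_i$, and let $\phi$ be independent of $\omega$ and
uniform on $[0,2\pi]$. Define
\[
\theta_k(i)=\cos\big(\phi+\sqrt s\ip{Q_k\omega}{y_i}\big)\,
e^{-s\Vert y_i-Q_ky_i\Vert^2/2}.
\]
The formula for the characteristic function of a normal variable shows that
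$(\theta_k)$ is a martingale for the filtration generated by
$(\phi,Q_k\omega)$, and that
\begin{equation}
2\,\E'\theta_k(i)\theta_k(j)=K_s^{Q_k}(i,j).\label{covariance}
\end{equation}

Put $\xi_k=(\Vert Q_k\omega\Vert-2^{(k+1)/2})_+$ and
$j_k=\lceil2^{(k+1)/2}+\xi_k\rceil$. Then $\theta_k\in\Theta_{j_k}$. By
(\ref{conc}) we have $\E'\xi_k^4\le8$, whence
\[
(\E'\eta^4)^{1/4}\le1+\sqrt2+\Big(8\sum_{k\ge0}4^{-k}\Big)^{1/4}\le5.
\]
This is condition (a).

The matrices $\Delta_k=A_\tau^{Q_k}-A_\tau^{Q_{k-1}}$ are positive
semidefinite with sum $A_\tau^I$. Telescoping, Lemma \ref{schur} and
(\ref{covariance}) give
\[
\ip{\gamma}{A_t^I\gamma}\le\sum_k\ip{\gamma}{(\Delta_k\odot K_s^{Q_k})\gamma}
=2\,\E'\sum_k\ip{\theta_k\gamma}{\Delta_k(\theta_k\gamma)}=:2\sigma^2,
\]
with $\sigma\ge0$. Since $0\in Z$ we may assume $\sigma>0$. Define
\[
v_k=\Delta_k^{1/2}(\theta_k\gamma)/\sigma,\qquad a_k=\Delta_k^{1/2}v_k,\qquad
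\rho^2=\sum_k\Vert v_k\Vert^2.
\]
The $a_k$ are adapted and $\E'\rho^2=1$. For every $u\in\R^n$ the
Cauchy-Schwarz inequality gives
\[
\Big\langle u,\sum_ka_k\Big\rangle\le
\rho\Big(\sum_k\ip{u}{\Delta_ku}\Big)^{1/2}=\rho\ip{u}{A_\tau^Iu}^{1/2}.
\]
So $\sum_ka_k$ lies in $\rho$ times the ellipsoid of $A_\tau^I$, which is
condition (b). Condition (c) follows from Lemma \ref{greedy}, because
\[
\sum_k2^{k/2}(\E'\Vert a_k\Vert^2)^{1/2}\le
\Big(\sum_k2^k\Vert\Delta_k\Vert\Big)^{1/2}
\Big(\sum_k\E'\Vert v_k\Vert^2\Big)^{1/2}\le B_\tau.
\]
Therefore $z=\E'\sum_k\theta_ka_k$ belongs to $Z$. It satisfies
$\ip{\gamma}{z}=\sigma$, which proves (\ref{support}). $\blacksquare$
\end{proof}

Inequality (\ref{base}) is already free of the dimension, but for narrow
kernels it loses a factor $\sqrt tD$. The loss is removed by
(\ref{recursion}), because $c$ does not depend on $J$.

\begin{proof}[of Theorem \ref{main}]
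Fix an integer $J\ge64c^2$ and let $C_*=2c\sqrt J$. We claim that for all
$t>0$
\begin{equation}
\sqrt t\,g(t)\le C_*\Lambda(t).\label{claim}
\end{equation}
If $tD^2\le J$, then (\ref{base}) gives
$\sqrt tg(t)\le c(1+\sqrt J)\Lambda(t)\le C_*\Lambda(t)$.

Now suppose that $tD^2>J$ and that the claim holds at $t/J$. Whenever
$t'D^2\ge1$, the inequality $D\le\sqrt{\pi/2}\,W$ implies
\[
t'(DW+N)\le\Lambda(t')\le4t'(DW+N).
\]
Hence $\Lambda(t/J)\le4\Lambda(t)/J$, and by (\ref{recursion})
\[
\sqrt t\,g(t)\le c\sqrt J\big(C_*\Lambda(t/J)+\Lambda(t)\big)
\le\Big(\frac{4c}{\sqrt J}\,C_*+c\sqrt J\Big)\Lambda(t)\le C_*\Lambda(t).
\]
By induction on $l$, (\ref{claim}) holds for $tD^2\le J^l$, and so for all
$t$.

By the definition of $A_t^I$
\[
\ip{\alpha\gamma}{K_t^I(\alpha\gamma)}=t\ip{\gamma}{A_t^I\gamma}
+\Big(\sum_i\gamma_i\alpha_ie^{-t\Vert h(x_i)\Vert^2/2}\Big)^2.
\]
By Lemma \ref{simple} (i) and (ii), the expected supremum of the absolute
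value of the last sum is at most $tN+1\le\Lambda(t)$. Together with
(\ref{claim}) and Lemma \ref{simple} (iii) this yields
\begin{equation}
\E\sup_{h\in\cH}\sum_{i,j}\gamma_i\gamma_j\alpha_i\alpha_j
e^{-t\Vert h(x_i)-h(x_j)\Vert^2/2}\le C\Lambda(t)^2.\label{gauss}
\end{equation}
This is also true for $t=0$. Moreover the left side never exceeds
$\E(\sum_i|\gamma_i\alpha_i|)^2\le n$.

Finally, by Jensen's inequality,
\begin{align*}
G\big((\cF\circ\cH)(\bx)\big)^2
&\le\E\sup_h\sum_{i,j}\gamma_i\gamma_j\,k(h(x_i),h(x_j))\\
&\le\int\E\sup_h\sum_{i,j}\gamma_i\gamma_j
e^{-t\Vert h(x_i)-h(x_j)\Vert^2/2}\,d\mu(t).
\end{align*}
With $\alpha_i=n^{-1/2}$ in (\ref{gauss}) we obtain (\ref{rule n}).
Minkowski's inequality in $L^2(\mu)$ then gives (\ref{rule}). $\blacksquare$
\end{proof}

\section{Applications}\label{sec appl}

We begin with the optimality of the chain rule. We then derive the product
rule and apply both results to machines with two or more layers.

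\subsection{Optimal rates for radial kernels}\label{sec optimal}

\begin{proof}[of Theorem \ref{lower}]
Let $\cX=\{1,\dots,n\}$ and $x_i=i$, and write
$G=G((\cF\circ\cH)(\bx))$. For each of the three functions $p(t)=1$,
$p(t)=\sqrt tw$ and $p(t)=tDw$ we give an admissible class with
$G^2\ge C^{-1}n\int\min\{p(t)^2,n\}d\mu$. The best of the three classes then
proves the theorem.

For $p=1$ take a single constant map. Then $G=L_0\sqrt{2n/\pi}$.

In the other two cases we choose vectors $y_0,\dots,y_n$ of norm $D$ and let
$\cH$ consist of all maps with $h(i)\in\{y_0,y_i\}$ for every $i$. Let
$v=\psi(y_0)-n^{-1}\sum_{i\ge1}\psi(y_i)$. In both cases $\ip{v}{\psi(y_i)}$
will be the same for all $i\ge1$. If $v\ne0$, the function
$f=\ip{v}{\psi}/\Vert v\Vert\in\cF$ then satisfies
$f(y_0)-f(y_i)=\Vert v\Vert$. Choosing $h(i)$ by the sign of $\gamma_i$ gives
\[
G\ge n\Vert v\Vert/\sqrt{2\pi}.
\]

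For $p=\sqrt tw$ take $y_1=\dots=y_n$ at distance $\delta=w/(2\sqrt n)$ from
$y_0$. Then $W(\cH)\le D+\delta\sqrt n\le w$ and
\[
\Vert v\Vert^2=2\int\big(1-e^{-t\delta^2/2}\big)\,d\mu(t).
\]

For $p=tDw$ take orthonormal vectors $e_0,\dots,e_n$, put
$\delta^2=Dw/(3\sqrt n)$, and let
\[
y_0=De_0,\qquad y_i=\sqrt{D^2-\delta^2}\,e_0+\delta e_i.
\]
Since $D-\sqrt{D^2-\delta^2}\le\delta^2/D$, we have
$W(\cH)\le D+\sqrt n\,\delta^2/D+\delta\le w$. For $i,j\ge1$ we have
$\Vert y_0-y_i\Vert^2\ge\delta^2$ and $\Vert y_i-y_j\Vert^2\le2\delta^2$, so
\[
\Vert v\Vert^2\ge\int\big(1-2e^{-t\delta^2/2}+e^{-t\delta^2}\big)d\mu(t)
=\int\big(1-e^{-t\delta^2/2}\big)^2d\mu(t).
\]
In both cases $1-e^{-u}\ge\min\{u,1\}/2$ gives the required bound.
$\blacksquare$
\end{proof}

Letting $n\to\infty$ we see that the supremum of $W(\cF\circ\cH)$, over all
classes with features of norm $D$ and $W(\cH)\le w$, has the order of
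$L_0+L_1w+L_2Dw$ for $w\ge3D$. It is infinite when $L_2=\infty$.

For the Mat\'ern kernel of smoothness $\nu$ the density of $\mu$ is
proportional to $t^{-\nu-1}e^{-\nu/t}$. With $D$, $w$ and $\nu$ fixed, the
worst case of $G/n$ over these classes therefore has the order
\[
n^{-\nu/4}\ \ (\nu<2),\qquad\sqrt{(\ln n)/n}\ \ (\nu=2),\qquad
n^{-1/2}\ \ (\nu>2).
\]
This includes the Laplace kernel, $\nu=1/2$, whose feature map is not
Lipschitz.

For a wide Gaussian kernel the chain rule determines the complexity of each
individual composite class.

\begin{proposition}\label{each}
If $k(y,y')=e^{-t\Vert y-y'\Vert^2/2}$ and $tD(\cH)^2\le1$, then
\[
C^{-1}W(\cF\circ\cH)\le1+\sqrt t\,W(\cH)+tN(\cH)\le C\,W(\cF\circ\cH).
\]
\end{proposition}

\begin{proof}
The first inequality follows from Theorem \ref{main}. For the second, Lemma
\ref{simple} (iii) gives $1\le\sqrt{\pi/2}\,W(\cF\circ\cH)$. The ball $\cF$
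contains $f_0(y)=e^{-t\Vert y\Vert^2/2}$ and the functions
$f_1(y)=\sqrt t\ip{u}{y}f_0(y)$ with $\Vert u\Vert\le1$. On the range of $\cH$
we have $e^{-1/2}\le f_0\le1$ and $|f_1|\le1$. Apply Lemma \ref{simple} (i) to
$t\Vert y\Vert^2=-2\ln f_0$ and to $\sqrt t\ip{u}{y}=f_1/f_0$.
$\blacksquare$
\end{proof}

\subsection{Products and dot product kernels}

Let $\cH\otimes\cH'$ be the class of maps $x\mapsto h(x)\otimes h'(x)$, with
values in the Hilbert tensor product. A dot product kernel on the unit ball
has the form $\sum_{j\ge0}b_j\ip{y}{y'}^j$ with summable $b_j\ge0$. Its
feature map $\psi(y)=\bigoplus_j\sqrt{b_j}\,y^{\otimes j}$ has Lipschitz
constant $L=(\sum_jj^2b_j)^{1/2}$ on the ball.

\begin{theorem}\label{product}
(i) For a dot product kernel and $D(\cH)\le1$
\[
W(\psi\circ\cH)\le\sqrt{b_0}+C\Big(\sum_jj^{5/2}b_j\Big)^{1/2}W(\cH).
\]

(ii) If in addition $b_1\ge b_2\ge\dots$, then
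$W(\psi\circ\cH)\le\sqrt{b_0}+CL\,W(\cH)$.

(iii) Any two classes satisfy
\[
W(\cH\otimes\cH')\le C\big(D(\cH')W(\cH)+D(\cH)W(\cH')\big).
\]
\end{theorem}

\begin{proof}
The constant component of $\psi$ contributes at most $\sqrt{b_0}$, so let
$b_0=0$. With $D=D(\cH)\le1$, the kernel matrix of $h$ is then dominated by
$D^2$ times that of $h/D$. So we may assume $D=1$, and then
$W=W(\cH)\ge\sqrt{2/\pi}$.

Fix distinct points $x_i$ and weights $\alpha$, and let $X$ be the Gram matrix
of the $h(x_i)$. For a matrix $Y$ depending on $h$ write
$q(Y)=\E\sup_h\ip{\alpha\gamma}{Y(\alpha\gamma)}$. This functional is monotone
and subadditive. Let
\[
Y_t=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}X^{\odot j}.
\]
Extend each $h$ to $\tilde h(x)=h(x)\oplus(1-\Vert h(x)\Vert^2)^{1/2}e_x$,
where $(e_x)_{x\in\cX}$ is orthonormal. The new class $\tilde\cH$ has features
of norm one, so $N(\tilde\cH)=0$, and $W(\tilde\cH)\le W+1$. Its Gaussian
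kernel matrix agrees with $Y_t$ off the diagonal and is at least as large on
the diagonal. So (\ref{gauss}) gives
\[
q(Y_t)\le C(1+t)^2W^2.
\]
By Stirling's formula $X^{\odot j}\preceq e\sqrt j\,Y_j$ for $j\ge1$. Hence
$q(X^{\odot j})\le Cj^{5/2}W^2$, and summation proves (i).

For (ii) let $p$ be a power of two. The density $e^{-t}t^j/j!$ has mean $j+1$,
so for $j<2p$ Markov's inequality shows that it gives mass at least $1/2$ to
$[0,4p]$. Thus
\[
q\Big(\sum_{p\le j<2p}b_jX^{\odot j}\Big)\le2b_p\int_0^{4p}q(Y_t)\,dt
\le Cp^3b_pW^2.
\]
By monotonicity $p^3b_p\le8\sum_{p/2<j\le p}j^2b_j$, and summation over $p$
proves (ii).

For (iii) rescale so that $D(\cH)=D(\cH')=1/\sqrt2$. The tensor $h\otimes h'$
is a component of $(h\oplus h')^{\otimes2}$. Apply (i) with the kernel
$\ip{y}{y'}^2$ to the class of these direct sums. $\blacksquare$
\end{proof}

Part (ii) is the inequality conjectured in \cite{Maurer16}, for Gaussian
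variables and worst-case samples, and it holds for the whole unit ball of the
kernel space at once. We do not know if the monotonicity assumption can be
dropped.

Part (iii) has a meaning for the learning of kernels. If $\cH$ consists of the
feature maps of a family of kernels, then $W(\cH)$ is the complexity of the
union of their unit balls. For kernels bounded by one, the complexity of the
products of two families is thus at most a constant times the sum of their
complexities.

\subsection{Double layer machines and learned features}

Let $\phi$ be a fixed feature map with $\Vert\phi(x)\Vert\le1$, and let
$\cH=\{A\phi:A\in\mathcal A\}$ for a set $\mathcal A$ of operators. Suppose
that $\Vert A\Vert\le s$ and $\Vert A^*A-M_0\Vert_{HS}\le\beta$ for all
$A\in\mathcal A$, where $M_0$ is a fixed bounded operator. Then $D(\cH)$ and
$W(\cH)$ are at most $s$. Also $N(\cH)\le\beta$, because the contribution of
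$M_0$ has mean zero and
$\E\Vert\sum_i\gamma_i\alpha_i\phi(x_i)\otimes\phi(x_i)\Vert_{HS}\le1$. For a
radial kernel in the second layer Theorem \ref{main} gives
\[
W(\cF\circ\cH)\le C\big(L_0+L_1s+L_2(s^2+\beta)\big).
\]

The model in \cite{Maurer14} uses a Hilbert-Schmidt ball of operators into
$\R^m$, and other matrix norms are mentioned there as alternatives. For the
ball of radius $s$ in the Schatten $p$-norm we can take $M_0=0$ and
\[
\beta=s^2m^{(1/2-2/p)_+}.
\]
So the dimension disappears for all $p\le4$. For $p>4$ this power of $m$ is
necessary. If $\phi$ takes $m$ orthonormal values, then the coordinate
projections multiplied by $sm^{-1/p}$ show that
$N(\cH)\ge\beta/\sqrt{2\pi}$, and Proposition \ref{each} applies when
$ts^2\le1$.

The bottom layer can equally be a deep network, as in deep kernel learning
\cite{Wilson}. For any countable class $\cH$ and iid variables
$X,X_1,\dots,X_n$, symmetrization gives
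\[
\E\sup_{h\in\cH}\Big\Vert\frac1n\sum_ih(X_i)-\E h(X)\Big\Vert
\le\sqrt{\frac{2\pi}n}\,W(\cH).
\]
Applied to $\psi\circ\cH$, this bounds the maximum mean discrepancy
\cite{Gretton} between the empirical and the true distribution of the
features, uniformly over $\cH$. Applied to $\cH\otimes\cH$, it bounds the
error of their second moment operators in Hilbert-Schmidt norm. For normalized
features and $L_2<\infty$, Theorems \ref{main} and \ref{product} show that
both errors are $O(W(\cH)/\sqrt n)$, like the error of the means.

\subsection{Machines with many layers}

Let $\psi$ be the feature map of a dot product kernel with $b_0\le1$,
$b_1\ge b_2\ge\dots$ and Lipschitz constant $L$. With $\phi$ as above,
consider the maps
\begin{equation}
h_1=A_1\phi,\qquad h_k=A_k\,\psi\circ h_{k-1}\quad(2\le k\le d),\label{deep}
\end{equation}
where the $A_k$ are operators between Hilbert spaces of any dimension and
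$\Vert A_k\Vert\le s_k$. Let $\cH_k$ be the class of those $h_k$ for which
$h_1,\dots,h_k$ map $\cX$ into the unit ball, where the kernel is defined.

Then $W(\cH_1)\le s_1$, and Theorem \ref{product} (ii) gives
$W(\cH_k)\le s_k(1+CL\,W(\cH_{k-1}))$. By induction
\[
W(\cH_d)\le\sum_{k=1}^d(CL)^{d-k}\prod_{j=k}^ds_j.
\]
This has the shape of the iterated bound in \cite{Maurer14}, but the
complexity terms of the individual layers have been replaced by operator
norms. No bound on the width, the rank or the Hilbert-Schmidt norm of any
layer is needed. For comparison, absorbing a single operator of norm $s$ into
the power series costs $(\sum_jb_js^{2j})^{1/2}$, which for $b_j=2^{-j-1}$ is
infinite as soon as $s\ge\sqrt2$.

The product of the operator norms is unavoidable. Suppose that $\phi(\cX)$ is
an infinite orthonormal set. Take
$A_1=s_1n^{-1/2}\sum_{i\le n}\pm\ip{\phi(x_i)}{\cdot}$, and let the later
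layers use only the linear component of $\psi$. For large $n$ all features
stay in the unit ball, and we get
\[
W(\cH_d)\ge\sqrt{2/\pi}\;b_1^{(d-1)/2}\prod_{k=1}^ds_k.
\]

Radial kernels require no constraint on the features, but they do require
control of the norms. Let $\psi$ in (\ref{deep}) belong to a radial kernel
with $L_0=1$, and assume that
\[
\Vert A_k\Vert\le s_k,\qquad
\Vert A_k^*A_k-\lambda_k\,\mathrm{Id}\Vert_{HS}\le\beta_k
\]
for fixed numbers $\lambda_k$. For $\lambda_k>0$ this allows operators of
infinite rank near a multiple of an isometry. For $k\ge2$ we have
\[
\Vert A_k\psi(y)\Vert^2=\lambda_k+
\ip{A_k^*A_k-\lambda_k\,\mathrm{Id}}{\psi(y)\otimes\psi(y)}_{HS},
\]
so the product rule gives $N(\cH_k)\le C\beta_kW(\psi\circ\cH_{k-1})$. The
first layer was treated in the previous subsection. Theorem \ref{main} and
induction yield
\[
W(\cF\circ\cH_d)\le\prod_{k=1}^dC\big(1+L_1s_k+L_2(s_k^2+\beta_k)\big).
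\]

\section{Proof of Theorem \ref{chaining}}\label{sec chaining}

We use Talagrand's majorizing measure theorem in the following form
(\cite{Talagrand}, Theorem 2.1.1, with one point chosen from each cell of an
admissible sequence of partitions).

\begin{theorem}\label{mmt}
For every nonempty bounded $V\subset\R^n$ there are nonempty sets
$T_l\subset\R^n$, $l\ge0$, with $|T_l|\le2^{2^l}$ and
\[
\sup_{v\in V}\sum_{l\ge0}2^{l/2}\dist(v,T_l)\le C\,G(V).
\]
\end{theorem}

We need to approximate random multiples of $V$. Let $T_l'$ be the union of the
sets $pT_l$ over the integers $0\le p\le2^l$. Then $0\in T_l'$ and
$|T_l'|\le2^{2^{l+1}}$. For $\rho\ge0$ and $a\in\rho V$ we have
\begin{equation}
\sum_{l\ge0}2^{l/2}\dist(a,T_l')\le C(1+\rho)^{3/2}G(V).\label{cone}
\end{equation}
To see this let $p=\max\{1,\lceil\rho\rceil\}$, so that $a\in pV$. The terms
with $2^l\ge p$ contribute at most $Cp\,G(V)$ by Theorem \ref{mmt}. The others
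contribute at most $4\sqrt p\,\Vert a\Vert$, and
$\Vert a\Vert\le p\sqrt{\pi/2}\,G(V)$ by Lemma \ref{simple} (iii).

\begin{proof}[of Theorem \ref{chaining}]
Choose an integer $l_0\ge0$ with $M^2\le2^{l_0}\le2M^2$. Let $U_0=T_{l_0}'$,
and for $k\ge1$ let $U_k$ be the set of differences
$T_{k+l_0}'-T_{k+l_0-1}'$. Then $\ln|U_k|\le8M^22^k$.

Let $\zeta=\zeta(\gamma)\ge0$ be the least number such that
\begin{equation}
\ip{\gamma}{z\theta}\le\zeta M\big(j+2^{k/2}\big)\Vert z\Vert
\label{zeta}
\end{equation}
for all $j\ge1$, $k\ge0$, $z\in U_k$ and $\theta\in\Theta_j$. For $z\ne0$ the
function $\sup_{\theta\in\Theta_j}\ip{\gamma}{z\theta}/\Vert z\Vert$ is
$1$-Lipschitz in $\gamma$ and has mean at most $jM$. By (\ref{conc}) and a
union bound, for $u\ge6$,
\begin{align*}
\Pr\{\zeta>1+u\}
&\le\sum_{j\ge1}\sum_{k\ge0}
\exp\Big(8M^22^k-\tfrac12u^2M^2\big(j+2^{k/2}\big)^2\Big)\\
&\le\sum_{j\ge1}\sum_{k\ge0}e^{-u^2(j^2+2^k)/4}.
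\end{align*}
Hence $\E\zeta\le C$. It remains to show that every $z\in Z$ satisfies
$\ip{\gamma}{z}\le C\zeta\,(G(V)+MB)$.

Let $z=\E'\sum_{k\le S}\theta_ka_k$. For $k>S$ put $a_k=0$,
$\theta_k=\theta_S$ and $j_k=j_S$. Write $a=\sum_ka_k$ and
$s_k=a_0+\dots+a_k$. Let $\pi_k$ be a point of $T_{k+l_0}'$ nearest to $s_k$,
with ties broken by a fixed order. Put $\pi_{-1}=0$ and
$d_k=\pi_k-\pi_{k-1}\in U_k$. Because we approximate $s_k$ rather than $a$,
the increments $d_k$ are adapted.

By the triangle inequality
\[
\Vert a-\pi_k\Vert\le\dist(a,T_{k+l_0}')+2\sum_{l>k}\Vert a_l\Vert.
\]
In particular $\pi_k\to a$. Multiply by $2^{k/2}$, sum over $k$, and use
(\ref{cone}) and $2^{-l_0/2}\le1/M$. Since also
$\Vert a\Vert\le\sum_k\Vert a_k\Vert$, we get
\[
X:=\sum_{k\ge0}2^{k/2}\Vert d_k\Vert\le
C\Big((1+\rho)^{3/2}\frac{G(V)}M+\sum_k2^{k/2}\Vert a_k\Vert\Big).
\]
Conditions (b) and (c) then give
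\begin{equation}
(\E'X^{4/3})^{3/4}\le C\big(G(V)/M+B\big).\label{length}
\end{equation}

We now use the martingale property twice, first with the $a_k$ and then with
the $d_k$:
\[
z=\sum_k\E'\theta_ka_k=\E'\theta_Sa=\sum_{k\ge0}\E'\theta_Sd_k
=\sum_{k\ge0}\E'\theta_kd_k.
\]
The interchange of sum and expectation is justified by (\ref{length}). Apply
(\ref{zeta}) to each term, and then H\"older's inequality, condition (a) and
(\ref{length}):
\begin{align*}
\ip{\gamma}{z}&\le\zeta M\,\E'\sum_{k\ge0}\big(j_k+2^{k/2}\big)\Vert d_k\Vert
\le\zeta M\,\E'(\eta+1)X\\
&\le6\zeta M(\E'X^{4/3})^{3/4}\le C\zeta\,\big(G(V)+MB\big).
\end{align*}
Taking the supremum over $z\in Z$ and the expectation in $\gamma$ completes
the proof. $\blacksquare$
\end{proof}

\end{document}
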